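# Data-Independent Linear Convergence of Subspace Correction Methods for $s$-Harmonic Functions with $s>d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace correction methods with exact local minimization are applied to the Dirichlet problem for $\nabla\cdot(|\nabla u|^{s-2}\nabla u)=0$ in $\Omega\subset\mathbb R^d$, $s>d$, and to its linear finite element discretization on quasi-uniform meshes. We prove that one-level overlapping Schwarz methods contract the energy error at every iteration, by a factor independent of the boundary data, the initial value and the mesh size. In the plane, for every $s>2$, the factor for two-level methods is also independent of the number of subdomains when the relative overlap is fixed. The planar multigrid V-cycle with $J$ levels contracts by $1-c/J$, and a randomly ordered cycle contracts in expectation uniformly in $J$. The gradient of the solution may vanish, and no regularization is used. The V-cycle estimate fails for $1<s<2$, and it fails if arbitrary loads are admitted.

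## 1 Introduction

For Laplace's equation, domain decomposition and multigrid methods reduce the error by a fixed factor whatever the data are, see [20]. Tai and Xu [19] extended the subspace correction framework to convex minimization, with the $s$-Laplacian as their main degenerate example. For $s>2$ their bound for the energy error after $n$ iterations is $O(n^{-2/((s-2)(s+1))})$. Park [16] improved it to $O(n^{-s/(s-2)})$ for the parallel method.

Computations show linear convergence. Lee and Park [15] proved an asymptotic linear rate for the planar two-level additive Schwarz method with a general load, assuming that the gradient of the finite element solution vanishes nowhere. Their rate contains a weighted Poincaré constant that depends on this solution. Single-level relaxation on graphs is studied in [11].

The obstacle is that, near the solution $u$, the problem behaves like a diffusion problem with coefficient $w=|\nabla u|^{s-2}$. The contrast of $w$ is unbounded, and the standard methods are not robust for general coefficients of high contrast. We show that they are robust for every coefficient that comes from a solution of the homogeneous equation, in the following cases.

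- For $s>d$, one-level Schwarz methods have a rate independent of the data, for both the continuous and the finite element problem (Theorem 5.1).
- For $d=2$ and $s>2$, two-level methods with coarse mesh size $H$ and overlap $\delta$ contract by $1-c(\delta/H)^2$ (Theorem 5.3).
- For $d=2$ and $s>2$, the V-cycle contracts by $1-c/J$. With random ordering, the expected factor is independent of $J$ (Theorem 6.2).

These estimates hold from the first iteration, and the finite element estimates measure the distance to the exact discrete solution. The cases $2<s\le d$, and coarse spaces for $d\ge3$, are left open. We also do not remove the factor $J$ for the deterministic cycle, which is the loss in the linear theory of [5].

The main step is a weighted inequality for finite element solutions, Theorem 4.5. Its continuous model is a known Caccioppoli estimate. In the plane it comes from the quasiregularity of the gradient [4], and for $s>d$ it is essentially contained in Sarsa [17]. Weighted Poincaré inequalities for positive loads were proved in [6]. These arguments differentiate the equation, which is not possible on an unstructured mesh. We instead treat the product of a test function with a power of the discrete gradient as a single field, and show that it almost satisfies an inequality involving a null Lagrangian. The compactness arguments are in the spirit of [2] and [8]. The quasi-norm used below is from [3], and its use for Schwarz methods is from [15].

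## 2 The Dirichlet problem and subspace correction methods

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Except in §7 we assume $s>d$. Consider

$$\min_{v\in g+V}F(v),\qquad F(v)=\frac1s\int_\Omega|\nabla v|^s. \tag{1}$$

In the *continuous setting*, $g\in W^{1,s}(\Omega)$ and $V=W^{1,s}_0(\Omega)$.

In the *finite element setting*, $\overline\Omega$ is a union of elements of a conforming simplicial mesh of $\mathbb R^d$, whose elements $T$ have diameter at most $h$ and inradius at least $\kappa h$. The function $g$ is continuous and piecewise linear, and $V$ is the space of such functions vanishing on $\partial\Omega$. We write $I_h$ for nodal interpolation, $\phi_z$ for the basis function of the node $z$, and $\omega_z$ for its support.

In either setting, $u$ is the minimizer of (1), and functions in $V$ are extended by zero. Given closed subspaces with $V=V_1+\dots+V_m$ and an initial value $u^0\in g+V$, we consider two algorithms from [19] and the randomized method of [14].

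**Algorithm 2.1** *(Parallel method).* Fix $\alpha_i>0$ with $\sum\alpha_i\le1$. For each $i$, let $e_i$ minimize $F(u^n+\cdot)$ over $V_i$. Set $u^{n+1}=u^n+\sum\alpha_ie_i$.

**Algorithm 2.2** *(Successive method).* Put $a_0=u^n$. For $i=1,\dots,m$, let $a_i$ minimize $F$ over $a_{i-1}+V_i$. Set $u^{n+1}=a_m$.

**Algorithm 2.3** *(Randomized method).* Proceed as in Algorithm 2.2, but choose the subspace in each of the $m$ steps independently and uniformly.

The error is measured by $d_n=F(u^n)-F(u)$. The constants $c,C$, and those in $\lesssim$ and $\approx$, may depend on $s,d,\Omega$, the regularity of the meshes and, in §6 and §7, the coarsest mesh. They never depend on $g$, $u^0$, $h$, $H$, $\delta$ or $J$.

## 3 Linear convergence of the algorithms

### 3.1 Properties of $F$

Put $A(\xi)=|\xi|^{s-2}\xi$. For $\beta>0$ and $s>1$ we have the standard equivalences

$$\begin{aligned}\big||\xi|^{\beta-1}\xi-|\eta|^{\beta-1}\eta\big|&\approx(|\xi|+|\eta|)^{\beta-1}|\xi-\eta|,\\ (A(\xi)-A(\eta))\cdot(\xi-\eta)&\approx(|\xi|+|\eta|)^{s-2}|\xi-\eta|^2.\end{aligned}\tag{2}$$

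They imply, see [3] and [15],

$$F(a)-F(b)-\langle F'(b),a-b\rangle\approx\int(|\nabla a|+|\nabla b|)^{s-2}|\nabla(a-b)|^2. \tag{3}$$

With $w=|\nabla u|^{s-2}$ and $s>2$, this gives

$$F(u+v)-F(u)\approx\int w|\nabla v|^2+\int|\nabla v|^s,\qquad v\in V. \tag{4}$$

### 3.2 Assumption on the space decomposition

We need one decomposition that is stable for both terms in (4). Assume that there is $C_1\ge1$ such that every $v\in V$ can be written as $\sum v_i$, $v_i\in V_i$, with

$$\int wf^2\le C_1^2\int w|\nabla v|^2,\qquad \|f\|_{L^s}\le C_1\|\nabla v\|_{L^s} \tag{5}$$

for $f=(\sum_i|\nabla v_i|^2)^{1/2}$ and for each $f=|\nabla(v_k+\dots+v_m)|$, $1\le k\le m$.

Take $v=u^n-u$, and let $a\in g+V$ satisfy $F(a)\le F(u^n)$. Since $|\nabla a|^{s-2}\lesssim w+|\nabla(a-u)|^{s-2}$, Hölder's inequality, (4) and (5) give

$$\int|\nabla a|^{s-2}f^2\lesssim C_1^2d_n \tag{6}$$

for all these functions $f$.

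### 3.3 The convergence of the parallel and randomized methods

**Theorem 3.1** *Under (5), Algorithm 2.1 satisfies $d_{n+1}\le(1-c\,\alpha_{\min}C_1^{-2})d_n$, where $\alpha_{\min}=\min\alpha_i$. Algorithm 2.3 satisfies $\mathbb E[d_{n+1}\mid u^n]\le\exp(-cC_1^{-2})d_n$.*

*Proof.* Let $a=u^n$, $\Delta_i=F(a)-F(a+e_i)$ and $\Delta=\sum\Delta_i$. The functional $F'(a+e_i)$ vanishes on $V_i$, so (3) gives
$$\Delta_i\approx\int|\nabla a|^{s-2}|\nabla e_i|^2+\int|\nabla e_i|^s.$$
Decompose $v=a-u$ as in (5). By convexity, (2) and (6),

$$\begin{aligned}d_n&\le\sum_i\langle F'(a)-F'(a+e_i),v_i\rangle\\&\lesssim\sum_i\int\big(|\nabla a|^{s-2}|\nabla e_i|+|\nabla e_i|^{s-1}\big)|\nabla v_i|\\&\lesssim C_1\Delta^{1/2}d_n^{1/2}+C_1\Delta^{1-1/s}d_n^{1/s}.\end{aligned}$$

Hence $\Delta\gtrsim C_1^{-2}d_n$. By convexity, Algorithm 2.1 lowers $F$ by at least $\alpha_{\min}\Delta$. One random correction lowers it by $\Delta/m$ in expectation, and we apply this estimate $m$ times. □

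### 3.4 The convergence of the successive method

**Theorem 3.2** *Under (5), Algorithm 2.2 satisfies $d_{n+1}\le(1-c/(mC_1^2))d_n$.*

*Proof.* Decompose $v=u^n-u$ and put $y_k=v_k+\dots+v_m$. Since $F'(a_i)$ vanishes on $V_i$,

$$d_n\le\sum_i\langle F'(a_0)-F'(a_i),v_i\rangle=\sum_k\langle F'(a_{k-1})-F'(a_k),y_k\rangle.$$

Use (2) and the Cauchy–Schwarz inequality with the weight $(|\nabla a_{k-1}|+|\nabla a_k|)^{s-2}$. By (3) and (6), the $k$th term is at most $CC_1(F(a_{k-1})-F(a_k))^{1/2}d_n^{1/2}$. Summation gives $d_n\lesssim mC_1^2(d_n-d_{n+1})$. □

It remains to bound $C_1$ independently of $u$.

## 4 Weighted inequalities for $s$-harmonic functions

Define
$$\gamma=\frac{s-2}2,\qquad X(\xi)=|\xi|^{\gamma-1}\xi,\qquad G=|X(\nabla u)|,$$
so that $w=G^2$. The map $X$ is an odd homogeneous homeomorphism of $\mathbb R^d$. We put $X(\nabla u)=0$ outside $\Omega$. The mean over a ball $B$ is denoted by $\operatorname{avg}_B$, and
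$$O(Y;B)=\big(\operatorname{avg}_B|Y-\operatorname{avg}_BY|^2\big)^{1/2}.$$

### 4.1 The continuous problem

For a matrix $M$ let $N(M)=\operatorname{tr}(M^2)-(\operatorname{tr}M)^2$. For vector fields $Z,W\in H^1_{\rm loc}$ and a smooth compactly supported $\chi$, integration by parts gives

$$\Big|\int\chi\,\big(\operatorname{tr}(\nabla Z\,\nabla W)-\operatorname{div}Z\operatorname{div}W\big)\Big|\lesssim\int|\nabla\chi||Z||\nabla W|, \tag{7}$$

because the second derivatives of $W$ cancel. In particular, $\int N(\nabla Z)=0$ if $Z$ has compact support.

**Lemma 4.1** *Let $|\nu|=1$, and let $D$ be symmetric with $\operatorname{tr}D+(s-2)\nu\cdot D\nu=0$. For $\beta\ge\gamma$, the matrix $M=(I+(\beta-1)\nu\otimes\nu)D$ satisfies $N(M)\ge c|D|^2$, with $c=c(s,d)>0$.*

*Proof.* Take $\nu=e_1$ and write $D=\begin{pmatrix}a&b^T\\ b&D'\end{pmatrix}$. Then $\operatorname{tr}D'=-(s-1)a$, so $(s-1)^2a^2\le(d-1)|D'|^2$. Since $2\beta\ge s-2$,

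$$N(M)=(s-1)(2\beta-s+1)a^2+2\beta|b|^2+|D'|^2\ge(s-2)|b|^2+\frac{s-d}{s-1}|D'|^2.\qquad\square$$

Fix $K=K(s,d)$ such that $|M|^2\le KN(M)$ for these matrices when $\beta=\gamma$. For an open set $U$ define

$$\mathcal Q(U)=\{Z\in H^1_{\rm loc}(U;\mathbb R^d):\ |\nabla Z|^2\le KN(\nabla Z)\text{ a.e.}\}.$$

The defining inequality is preserved by dilations, multiplication by scalars and addition of constants. By (7),

$$\|\chi\nabla Z\|_{L^2}\lesssim\big\||Z-b|\,|\nabla\chi|\big\|_{L^2},\qquad Z\in\mathcal Q(U),\ b\in\mathbb R^d,\ \chi\in C_c^\infty(U). \tag{8}$$

**Lemma 4.2** *If $\nabla\cdot A(\nabla\tilde u)=0$ weakly in $U$, then $X(\nabla\tilde u)\in\mathcal Q(U)$.*

*Proof.* The function $\tilde u$ is $C^1$ by [9], and it is smooth where its gradient is nonzero. Let $Z=X(\nabla\tilde u)$ and $\lambda_t=(1-t/|Z|)_+$ for $t>0$. Then $Z_t=\lambda_tZ$ is locally Lipschitz.

On $\{|Z|>t\}$ we have $|\nabla Z_t|\le|\nabla Z|$ and $\nabla Z_t=\lambda_t|\nabla\tilde u|^{\gamma-1}M$. Here $M$ is the matrix of Lemma 4.1 with $D=\nabla^2\tilde u$, $\nu=\nabla\tilde u/|\nabla\tilde u|$ and $\beta=\gamma/\lambda_t$. Therefore

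$$\int\chi^2\lambda_t^2|\nabla Z|^2\lesssim\int\chi^2N(\nabla Z_t)\lesssim\int|\chi||\nabla\chi||Z|\,\lambda_t|\nabla Z|.$$

Apply the Cauchy–Schwarz inequality and let $t\to0$. This shows that $\chi\nabla Z\in L^2(\{Z\ne0\})$. Hence $Z_t$ is bounded in $H^1_{\rm loc}$, and its limit $Z$ belongs to $H^1_{\rm loc}$. The defining inequality of $\mathcal Q$ holds on $\{Z\neq0\}$ by Lemma 4.1, and $\nabla Z=0$ a.e. elsewhere. □

### 4.2 The finite element problem

Call a continuous function $\tilde u$ *discrete $s$-harmonic* in a ball $B$ if it is affine on each $T\cap B$ and $\int A(\nabla\tilde u)\cdot\nabla\phi_z=0$ whenever $\omega_z\subset B$. The next two lemmas are proved in the appendix. Their constants depend only on $\varepsilon,s,d,\kappa$.

**Lemma 4.3** *For every $\varepsilon>0$ there is $\Lambda$ with the following property. If $r\ge\Lambda h$ and $\tilde u$ is discrete $s$-harmonic in $B_{2r}$, then some $Z\in\mathcal Q(B_r)$ satisfies*
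$$\operatorname{avg}_{B_r}|X(\nabla\tilde u)-Z|^2\le\varepsilon^2O(X(\nabla\tilde u);B_{2r})^2.$$

This error is small only relative to the whole ball. It says nothing about parts of the ball where $G$ is tiny and a test function may be huge. We therefore include the test function in the field. For $v\in V$, let $v_T$ be its value at the barycenter of $T$, and define

$$Y|_T=v_TX(\nabla u|_T). \tag{9}$$

This field is piecewise constant and has compact support in $\mathbb R^d$.

**Lemma 4.4** *For every $\varepsilon>0$ there are $\Lambda\ge2$ and $\tau>0$ with the following property. Let $r=\Lambda h$, $x\in\mathbb R^d$, and*
$$E(x)=\max\{hG_T|\nabla v|_T:\ T\text{ meets }B_{9r}(x)\}.$$
*If $E(x)\le\tau O(Y;B_{9r}(x))$, then some $Z\in\mathcal Q(B_{4r}(x))$ satisfies*
$$\operatorname{avg}_{B_{4r}(x)}|Y-Z|^2\le\varepsilon^2O(Y;B_{9r}(x))^2.$$

Put $\hat G(z)=\max_{T\ni z}G_T$, and define the piecewise constant function
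$$\Gamma_T=G_T|\nabla v|_T+h^{-1}\max_{z\text{ vertex of }T}|v(z)|\,(\hat G(z)-G_T).$$

**Theorem 4.5** *Let $s>d$. For the finite element solution $u$ and every $v\in V$,*
$$\int\Gamma^2\le C(s,d,\kappa)\int w|\nabla v|^2. \tag{10}$$

*Proof.* Let $\varepsilon\in(0,1)$, and take $r$ and $\tau$ from Lemma 4.4. Rescale so that $r=1$. Let $Y_\varepsilon$ be the mollification of $Y$ with radius $\varepsilon$. Fix $\chi\in C_c^\infty(B_2)$ with $\chi\ge0$ and $\chi=1$ on $B_1$. We claim that, for all $x$,

$$c\,O(Y;B_1(x))^2\le\int\chi(y-x)N(\nabla Y_\varepsilon(y))\,dy+C\varepsilon\,O(Y;B_9(x))^2+C_\varepsilon E(x)^2, \tag{11}$$

with $c,C$ independent of $\varepsilon$.

Take $x=0$ and write $O=O(Y;B_9)$. If $E>\tau O$, both the left side and the modulus of the integral are at most $C_\varepsilon E^2$, and (11) follows.

Otherwise take $Z$ from Lemma 4.4. By (8), $\|\nabla Z\|_{L^2(B_3)}\lesssim O$. Writing $Y_\varepsilon=Z_\varepsilon+(Y-Z)_\varepsilon$, we obtain
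$$\|Z-Y_\varepsilon\|_{L^2(B_2)}\lesssim\varepsilon O,\qquad\|\nabla Y_\varepsilon\|_{L^2(B_2)}\lesssim O.$$
The bilinear form in (7) is symmetric. Applied to $Z-Y_\varepsilon$ and $Z+Y_\varepsilon$, it shows that $\int\chi N(\nabla Z)$ and $\int\chi N(\nabla Y_\varepsilon)$ differ by at most $C\varepsilon O^2$. By Poincaré's inequality and the definition of $\mathcal Q$,
$$O(Y;B_1)^2\lesssim\int_{B_1}|\nabla Z|^2+\varepsilon^2O^2\lesssim\int\chi N(\nabla Z)+\varepsilon^2O^2.$$
This proves (11).

Now integrate (11) over $x\in\mathbb R^d$. The first term on the right integrates to zero, since $Y_\varepsilon$ has compact support. Moreover,
$$\int O(Y;B_\varrho(x))^2dx=\tfrac12\operatorname{avg}_{y,y'\in B_1}\big\|Y(\cdot+\varrho(y-y'))-Y\big\|_{L^2}^2.$$
By the triangle inequality, the value for $\varrho=9$ is at most $81$ times the value for $\varrho=1$. Fix $\varepsilon$ with $81C\varepsilon\le c/2$. Then $h=1/\Lambda$ is a fixed constant, and
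$$\int O(Y;B_1(x))^2dx\lesssim\int E^2\lesssim\int w|\nabla v|^2.$$

We have $\omega_z\subset B_1(x)$ when $|x-z|<1/2$. So the left side dominates a multiple of $\sum_z\max_{T,T'\ni z}|Y_T-Y_{T'}|^2$. Finally, for $T,T'\ni z$,
$$|v(z)||G_T-G_{T'}|\le|Y_T-Y_{T'}|+hG_T|\nabla v|_T+hG_{T'}|\nabla v|_{T'}.$$
This gives (10). □

We shall use (10) as follows. Let $\psi$ be Lipschitz with $\psi(0)=0$. Comparing the nodal values $v(z)\psi(\hat G(z))$ with $v(z)\psi(G_T)$ on each element gives

$$|\nabla I_h(v\psi(\hat G))|\lesssim\operatorname{Lip}(\psi)\,\Gamma. \tag{12}$$

**Corollary 4.6** *In both settings, for $s>d$ and $v\in V$,*
$$\int wv^2\lesssim(\operatorname{diam}\operatorname{supp}v)^2\int w|\nabla v|^2. \tag{13}$$

*Proof.* For finite elements, $\int wv^2\lesssim\int|I_h(v\hat G)|^2$. Apply Friedrichs' inequality, (12) and (10).

In the continuous setting, Lemma 4.2 and (8) give $\|\nabla(vX(\nabla u))\|_{L^2}^2\lesssim\int w|\nabla v|^2$ for $v\in C_c^\infty(\Omega)$. Since $w\in L^{s/(s-2)}$, this extends to $v\in V$, with $vX(\nabla u)\in H_0^1$. Apply Friedrichs' inequality to this product. □

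**Remark 4.1** The discrete weight can vanish on a set of fixed size. Let $\omega$ be the union of the elements meeting a small ball in $\Omega$, so that $\partial\omega$ has fewer nodes than $\partial\Omega$. The map from the boundary values to $u|_{\partial\omega}$ is odd and continuous. By the Borsuk–Ulam theorem, some nonzero data give $u=0$ on $\partial\omega$, and hence in $\omega$.

### 4.3 A Hardy inequality in the plane

In this subsection $d=2$, and we are in the finite element setting.

**Lemma 4.7** *There is $\alpha>0$ such that, if $B_r\subset\Omega$ and $r\ge8h$, then*
$$|G_T-G_{T'}|\lesssim\Big(\frac{|x-y|+h}r\Big)^\alpha(\operatorname{avg}_{B_r}w)^{1/2}$$
*for $x\in T\cap B_{r/2}$ and $y\in T'\cap B_{r/2}$.*

*Proof.* For $Z\in\mathcal Q$, (8) and Poincaré's inequality on an annulus give $\int_{B_\varrho}|\nabla Z|^2\lesssim\int_{B_{2\varrho}\setminus B_\varrho}|\nabla Z|^2$. Filling the hole shows that this energy decays like a power of $\varrho$. Since $d=2$, it follows that $O(Z;B_{\theta\varrho})\lesssim\theta^{2\alpha}O(Z;B_\varrho)$ for some $\alpha>0$.

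Let $W=X(\nabla u)$. For $B_R\subset\Omega$ with $R\ge2\Lambda(\varepsilon)h$ and $\theta\le1/2$, Lemma 4.3 yields
$$O(W;B_{\theta R})\le C(\theta^{2\alpha}+\varepsilon/\theta)\,O(W;B_R).$$
Choose $\theta$ and then $\varepsilon$ so that the factor is at most $\theta^\alpha$. Iteration gives $O(W;B_\varrho(x))\lesssim(\varrho/r)^\alpha O(W;B_r)$ for $x\in B_{r/2}$ and $h\le\varrho\le r/2$. Since $W$ is piecewise constant, summing the differences of means over dyadic balls proves the lemma. □

Call a disc *flat* if it lies in $\Omega$ and $G_T\le2G_{T'}$ for all elements $T,T'$ meeting it. Define
$$\rho(x)=h+\sup\{r:\ B_r(x)\text{ is flat}\},\qquad\sup\emptyset=0.$$
This function is $1$-Lipschitz.

**Theorem 4.8** *Let $d=2$ and $s>2$. For every $v\in V$,*
$$\int\frac{wv^2}{\rho^2}\lesssim\int w|\nabla v|^2. \tag{14}$$

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. As in [12], we prove a pointwise estimate:
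$$\hat G(z)|v(z)|\lesssim\rho(z)\inf_{\omega_z}\mathcal M\Gamma \tag{15}$$
for each interior node $z$. Squaring and summing gives (14), by (10) and the boundedness of $\mathcal M$ on $L^2$.

Assume $t=\hat G(z)>0$. Put $\psi(\sigma)=(t-4|\sigma-t|)_+$ and $\varphi=I_h(v\psi(\hat G))$. Then $\varphi(z)=tv(z)$, and $|\nabla\varphi|\lesssim\Gamma$ by (12). Let $r=\Lambda_1\rho(z)$, with a constant $\Lambda_1\ge8$ chosen below.

It suffices to show that $\varphi$ has a zero on $\partial B_\varrho(z)$ for a set of radii $\varrho\in(0,5r)$ of measure at least $cr$. Indeed, on each such circle, $|\varphi|$ is bounded by the integral of $|\nabla\varphi|$ over the circle. These circles fill a fixed fraction of $B=B_{5r}(z)$, so Poincaré's inequality gives $|\operatorname{avg}_B\varphi|\lesssim r\operatorname{avg}_B\Gamma$. Also,
$$|\varphi(z)-\operatorname{avg}_B\varphi|\lesssim\int_B\frac{\Gamma(x)}{|x-z|}\,dx.$$
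Since $\Gamma$ is piecewise constant, these two estimates imply (15).

If $B_{4r}(z)\not\subset\Omega$, the exterior of $\Omega$ fills a fixed fraction of $B$, and $\varphi$ vanishes there. So assume $B_{4r}(z)\subset\Omega$. Let $R$ be the set of $\varrho\in(2r,3r)$ for which $\partial B_\varrho(z)$ meets only elements with $G_T<2t$. The function $\varphi$ vanishes on every element with $G_T\ge2t$. Hence we are done if $|R|\le r/2$.

Suppose $|R|>r/2$. Let $e\in V$ be the nodal interpolant of
$$x\mapsto|R\cap(|x-z|,\infty)|/|R|.$$
Then $e=1$ on $B_r(z)$, $|\nabla e|\lesssim1/r$, and $\nabla e\ne0$ only on elements with $G_T<2t$. Applying (13) to $e$ gives $\operatorname{avg}_{B_r(z)}w\lesssim t^2$.

The disc $B_{r/4}(z)$ is not flat. It therefore contains a point $y$ of an element with $|G_T-t|\ge t/3$. By Lemma 4.7, there is $c_0>0$, independent of $\Lambda_1$, such that $|G_T-t|\ge t/4$ on all elements meeting $B_{c_0r}(y)$, provided $h\le c_0r/4$. Choose $\Lambda_1\ge4/c_0$. Then $\varphi=0$ on $B_{c_0r/2}(y)$, which supplies the required circles. □

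## 5 Overlapping domain decomposition

Let $V_1,\dots,V_m$ be the spaces associated with overlapping subdomains, where subdomains of the same color are grouped together as in [19]. We assume that there is a partition of unity with $\theta_i\ge0$, $\sum\theta_i=1$ and $|\nabla\theta_i|\le1/\delta$, such that $I_h(\theta_iv)\in V_i$ for all $v\in V$. In the continuous setting, $I_h$ is omitted. Constants in this section may also depend on the number of colors $m$.

For $y\in V$ and $q\in\{2,s\}$ we have, on each element,
$$\|\nabla I_h(\theta_iy)\|_{L^q(T)}\lesssim\|\nabla y\|_{L^q(T)}+\delta^{-1}\|y\|_{L^q(T)}. \tag{16}$$
This estimate can be multiplied by $G_T$, which is constant on $T$.

### 5.1 One-level methods

**Theorem 5.1** *Let $s>d\ge2$ and $\delta\le L=\operatorname{diam}\Omega$. In both settings, for all $g$ and $u^0$, Algorithm 2.2 satisfies*
$$d_{n+1}\le\big(1-c(\delta/L)^2\big)d_n,\qquad n\ge0.$$
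*The same holds for Algorithm 2.1, with $c$ replaced by $c\,\alpha_{\min}$.*

*Proof.* Take $v_i=I_h(\theta_iv)$. Use (16), or the product rule in the continuous setting. Then (13) and Friedrichs' inequality in $L^s$ give (5) with $C_1\lesssim L/\delta$. Apply Theorems 3.1 and 3.2. □

### 5.2 Two-level methods in the plane

Let $d=2$. Let $V_0\subset V$ be the linear finite element space on a shape-regular, quasi-uniform mesh of $\Omega$ of size $H\ge h$, which is refined by the fine mesh. In this subsection, $z$, $\phi_z$ and $\omega_z$ refer to interior coarse nodes.

For each $z$ choose a coarse element containing it. Let $\pi_z(v)$ be the value at $z$ of the $L^2$ projection of $v$ onto the affine functions on that element. Put $\Pi_Hv=\sum\pi_z(v)\phi_z$. For a coarse element $T$, let $B_T$ be the disc of radius $3H$ about its barycenter. The usual estimates, see [18], give

$$\|\nabla\Pi_Hv\|_{L^q(T)}+H^{-1}\|v-\Pi_Hv\|_{L^q(T)}\lesssim\|\nabla v\|_{L^q(B_T)}. \tag{17}$$

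To obtain stability for the weight $w$, we modify $\Pi_H$ nonlinearly. Call $z$ *deleted* if both
$$\max_{\omega_z}G>2\min_{\omega_z}G\quad\text{and}\quad\max_{\omega_z}|v|>2\min_{\omega_z}|v|,$$
where $G$ ranges over the fine elements in $\omega_z$. Put $c_z=0$ at deleted nodes and $c_z=\pi_z(v)$ at the others, and set $Q_Hv=\sum c_z\phi_z$. This map is used only in the analysis. It satisfies

$$c_z^2\int_{\omega_z}w\lesssim\int_{\omega_z}wv^2. \tag{18}$$

Indeed, $|c_z|\lesssim\operatorname{avg}_{\omega_z}|v|$, and if $c_z\ne0$, then $w$ or $|v|$ is comparable to a constant on $\omega_z$.

**Lemma 5.2** *The function $f=|\nabla Q_Hv|+H^{-1}|v-Q_Hv|$ satisfies*
$$\int wf^2\lesssim\int w|\nabla v|^2,\qquad\|f\|_{L^s}\lesssim\|\nabla v\|_{L^s}.$$

*Proof.* At a deleted node, Morrey's inequality gives
$$|\pi_z(v)|\lesssim\max_{\omega_z}|v|\le2\operatorname{osc}_{\omega_z}v\lesssim H^{1-2/s}\|\nabla v\|_{L^s(B_H(z))}.$$
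Together with (17), this proves the second estimate.

If $B_T$ is flat, then $Q_Hv=\Pi_Hv$ on $T$, and (17) gives $\int_Twf^2\lesssim\int_{B_T}w|\nabla v|^2$. If $B_T$ is not flat, then $\rho\lesssim H$ on $B_T$, and (18) gives
$$\int_Twf^2\lesssim H^{-2}\int_{B_T}wv^2\lesssim\int_{B_T}wv^2/\rho^2.$$
Sum over $T$ and use (14). □

**Theorem 5.3** *Let $d=2$, $s>2$ and $\delta\le H$. For the finite element decomposition $V=V_0+V_1+\dots+V_m$, and for all $g$ and $u^0$, Algorithm 2.2 satisfies*
$$d_{n+1}\le\big(1-c(\delta/H)^2\big)d_n,\qquad n\ge0.$$
*The same holds for Algorithm 2.1, with $c$ replaced by $c\,\alpha_{\min}$.*

*Proof.* Take $v_0=Q_Hv$ and $v_i=I_h(\theta_i(v-v_0))$. Lemma 5.2 and (16) give (5) with $C_1\lesssim H/\delta$. □

## 6 Multilevel decomposition in the plane

Let $\mathcal T_1$ be a triangulation of a Lipschitz polygon $\Omega$. Let $\mathcal T_2,\dots,\mathcal T_J$ be its successive midpoint refinements, with mesh sizes $h_j=2^{1-j}h_1$ and $h=h_J$. The mesh assumption of §2 holds, because $\mathcal T_1$ extends to a square and then to the plane by reflections.

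Color the interior nodes of each level with a bounded number $m_c$ of colors, so that neighbors have different colors. Let $V_j^k$ be the span of the basis functions of level $j$ and color $k$. Then

$$V=\sum_{j=1}^J\sum_{k=1}^{m_c}V_j^k. \tag{19}$$

Minimization over $V_j^k$ splits into independent scalar problems.

### 6.1 Estimation of the constant $C_1$

Let $\Pi_j$ and $Q_j$ be the maps of §5.2 on level $j$, except that $Q_0v=0$ and $Q_Jv=\Pi_Jv=v$. Estimate (18) remains true on level $J$, since $w$ is constant on its elements. Define

$$v_j=Q_jv-Q_{j-1}v,\qquad f_j=h_j^{-1}\sum_{z\text{ of level }j}|v_j(z)|\,\mathbf 1_{\omega_z}.$$

**Lemma 6.1** *Uniformly in $J$, the function $f=(\sum_jf_j^2)^{1/2}$ satisfies*
$$\int wf^2\lesssim\int w|\nabla v|^2,\qquad\|f\|_{L^s}\lesssim\|\nabla v\|_{L^s}.$$

*Proof.* The term $f_1$ is controlled by (18), (13) and Friedrichs' inequality. So we consider $j\ge2$. For $y\in W^{1,q}(\mathbb R^2)$ put
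$$\beta_jy(x)=h_j^{-1}\inf_{\ell\text{ affine}}\operatorname{avg}_{B_{8h_j}(x)}|y-\ell|.$$
Dorronsoro's theorem [7] gives, for $1<q<\infty$,
$$\Big\|\Big(\sum_j(\beta_jy)^2\Big)^{1/2}\Big\|_{L^q}\lesssim\|\nabla y\|_{L^q}. \tag{20}$$
For a node $z$ of level $j$ and $x\in\omega_z$,
$$h_j^{-1}|(\Pi_jv-\Pi_{j-1}v)(z)|\lesssim\beta_jv(x). \tag{21}$$
To see this, note that the nodal functionals reproduce affine functions $\ell$ at interior nodes. At a nearby boundary node, $|\ell|$ is bounded by a multiple of the mean of $|v-\ell|$, because $v=0$ on a fixed fraction of the disc.

*The $L^s$ estimate.* Put $b_j(x)=|v(x)|/h_j$ if $\max|v|>2\min|v|$ on $\overline{B_{2h_j}(x)}$, and $b_j(x)=0$ otherwise. On the patch of a deleted node of level $j$ we have $|v|=h_jb_j$. Hence, by (21),
$$f_j\lesssim\beta_jv+\mathcal Mb_j+\mathcal Mb_{j-1}.$$
The sum $\sum_jb_j(x)^2$ is at most a multiple of its last nonzero term. For a fixed $q\in(2,s)$, Morrey's inequality bounds that term by $C(\mathcal M|\nabla v|^q(x))^{2/q}$. Therefore $\|(\sum b_j^2)^{1/2}\|_{L^s}\lesssim\|\nabla v\|_{L^s}$. Now use (20) and the boundedness of $\mathcal M$ on $L^s(\ell^2)$, see [10].

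*The weighted estimate.* We must sum $h_j^{-2}v_j(z)^2\int_{\omega_z}w$ over $j$ and $z$.

Suppose that $B_{10h_j}(z)$ is not flat. Every basis function of level $j-1$ that is nonzero at $z$ has a support containing $\omega_z$. So (18) bounds the term by $Ch_j^{-2}\int_{B_{4h_j}(z)}wv^2$, and $\rho\le Ch_j$ on this disc. By (14), the sum of all such terms is at most
$$C\int wv^2\sum_{j:\,Ch_j\ge\rho}h_j^{-2}\lesssim\int\frac{wv^2}{\rho^2}\lesssim\int w|\nabla v|^2.$$

Suppose now that $B_{10h_j}(z)$ is flat. None of the nodes entering $v_j(z)$ is deleted. If $G=0$ on the disc, the term vanishes. Otherwise $2^l\le G\le2^{l+2}$ there, for some integer $l$. Fix a Lipschitz function $\chi$, equal to $1$ on $[1,4]$ and supported in $[1/2,8]$, and put
$$y_l=I_h\big(v\,\chi(2^{-l}\hat G)\big).$$
Then $v=y_l$ on $B_{9h_j}(z)$. By (21), the term is at most $C4^l\int_{\omega_z}(\beta_jy_l)^2$. By (20), all these terms sum to at most $C\sum_l4^l\|\nabla y_l\|_{L^2}^2$.

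Estimate (12) gives $2^l|\nabla y_l|\lesssim\Gamma$. On each fine element, only a bounded number of the functions $y_l$ are nonzero. The sum is therefore at most $C\int\Gamma^2$, and (10) completes the proof. □

### 6.2 The convergence of the multigrid methods

**Theorem 6.2** *Let $d=2$ and $s>2$, and order the subspaces in (19) by level, from fine to coarse or from coarse to fine. There is $c>0$, depending only on $s$, $\mathcal T_1$ and $m_c$, such that for all $J$, $g$, $u^0$ and $n\ge0$:*

1. *Algorithm 2.2, and Algorithm 2.1 with $\alpha_i=1/(m_cJ)$, satisfy*
$$d_{n+1}\le(1-c/J)\,d_n.$$
2. *Algorithm 2.3 satisfies*
$$\mathbb E[d_{n+1}\mid u^n]\le(1-c)\,d_n.$$

*Proof.* Split $v_j$ by colors into $v_j^k\in V_j^k$. Then $\sum_k|\nabla v_j^k|\lesssim f_j$, so Lemma 6.1 gives (5) for the square function. Each tail sum is $Q_{j-1}v$ or $v-Q_jv$, plus some of the components of $v_j$. It is controlled by Lemmas 5.2 and 6.1. Thus $C_1\lesssim1$, and Theorems 3.1 and 3.2 apply with $m=m_cJ$. □

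A V-cycle begins with the sweep from fine to coarse, and its remaining steps do not increase $F$. It therefore satisfies the first estimate.

## 7 Some counterexamples

We keep the meshes of §6 and assume, after a translation and dilation, that $B_4(0)\subset\Omega$. Fix a smooth function $\psi$, equal to $1$ on $B_2$ and supported in $B_3$.

**Theorem 7.1** *Let $1<s<2$. There are $c,C>0$ such that, for every $J$, some $g$ and $u^0$ have the following property. If Algorithm 2.2 for (19), or the V-cycle, satisfies $d_n\le\vartheta^nd_0$ for all $n$, with $0\le\vartheta<1$, then $1-\vartheta\le Ch^c$.*

*Proof.* We may assume that $h$ is small. We use homogeneous $s$-harmonic functions, see [1], and recall their construction in order to control the constants.

In polar coordinates, let $U=k^{-1}r^ke^{a(\theta)}\cos b(\theta)$ with $k>2$, and put $\mu=(k-1)(s-1)+1$. Let $a(0)=b(0)=0$ and

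$$a'=\frac{(k-\mu)\sin b\cos b}{\cos^2b+(s-1)\sin^2b},\qquad b'=-\frac{\mu\cos^2b+k(s-1)\sin^2b}{\cos^2b+(s-1)\sin^2b}.$$

Direct substitution gives $\nabla U=r^{k-1}e^a(\cos b\,e_r+\sin b\,e_\theta)$ and $\nabla\cdot A(\nabla U)=0$.

Here $-b'\approx k$. The derivative $da/db$ is odd and periodic in $b$, and bounded uniformly in $k$. Thus $a$ is uniformly bounded, and $(a,\ b\bmod2\pi)$ has a period in $\theta$ that is continuous in $k$ and comparable to $1/k$. For every large integer $l$, some $k\approx l$ gives the period $2\pi/l$. For this $k$, the function $U$ is $s$-harmonic in the plane, with
$$|\nabla U|\approx r^{k-1},\qquad|\nabla^2U|\lesssim kr^{k-2}.$$

Take $g=I_hU$ and test both equations with $u-g$. By (2), Hölder's inequality and $F(u)\le F(g)$,
$$\|\nabla(u-g)\|_{L^s}\lesssim\|\nabla g\|_{L^s}^{2-s}\|\nabla(U-g)\|_{L^s}^{s-1}\le C^kh^{s-1}.$$
Choose $k\approx|\log h|$, with a small enough constant that $\|\nabla(u-U)\|_{L^s}\lesssim h^{(s-1)/2}$.

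Let $u^0=u+I_h\psi$. On the support of $\nabla I_h\psi$ we have $|\nabla u|\gtrsim(3/2)^k$, except on a set of measure at most $C\|\nabla(u-U)\|_{L^s}^s$. Since $s<2$, (3) gives $d_0\lesssim h^{2c}$ for some $c>0$.

On the other hand, $\|\nabla u\|_{L^s(B_1)}\lesssim1$. For any intermediate iterate $\tilde u$ of cycle $n$, put $x=\|\nabla(\tilde u-u)\|_{L^s(B_1)}$. By (3) and Hölder's inequality, $x^2\lesssim d_n(1+x)^{2-s}$. Hence $x\lesssim d_n^{1/2}$.

Every $e\in V_j^k$ satisfies $|e|\lesssim h_j|\nabla e|$ a.e. So cycle $n$ changes the iterate by at most $Cd_n^{1/2}$ in $L^s(B_1)$. All the changes add up to $u-u^0$, which equals $-1$ on $B_1$. Therefore $1\lesssim d_0^{1/2}/(1-\sqrt\vartheta)$. □

**Remark 7.1** For $s>2$, some restriction on the load is necessary. Fix $h\le1/6$ and let $u=I_h(x_1\psi(3x))$. This function minimizes $F(v)-\langle F'(u),v\rangle$ over $V$. For $u^0=u+tI_h\psi$ we have $d_0\approx t^s$, while $|\nabla u|=1$ on $B_{1/2}$. The last part of the proof above, carried out in $L^2(B_{1/2})$, gives $1-\vartheta\lesssim t^{s/2-1}$. This tends to zero with $t$.

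## 8 Appendix

**Proof of Lemma 4.3.** Suppose that the lemma fails for some $\varepsilon$. Then there are counterexamples $u_k$ with $r=1$, $h_k\to0$ and $O_k=O(X(\nabla u_k);B_2)>0$. Define $\xi_k$ by $X(\xi_k)=\operatorname{avg}_{B_2}X(\nabla u_k)$. After multiplying $u_k$ by a constant and passing to a subsequence, we may assume
$$|\xi_k|+O_k=1,\qquad\xi_k\to\xi,\qquad O_k\to O_\infty.$$
Let $y_k=(u_k-\xi_k\cdot x)/O_k$, adjusted by a constant to have mean zero on $B_{3/2}$. Put

$$A_k(\eta)=\frac{A(\xi_k+O_k\eta)-A(\xi_k)}{O_k},\qquad X_k(\eta)=\frac{X(\xi_k+O_k\eta)-X(\xi_k)}{O_k}.$$

Then $y_k$ satisfies the discrete equation with $A_k$ in place of $A$, and $\operatorname{avg}_{B_2}|X_k(\nabla y_k)|^2=1$. The maps $A_k,X_k$ converge locally uniformly to maps $A_\infty,X_\infty$. If $O_\infty=0$, then $|\xi|=1$, and these limits are the derivatives of $A$ and $X$ at $\xi$.

Write $t=|\eta|$, $\mu_k=|\xi_k|+O_kt$, $b_k=O_k^{s-2}$ and $P_k(t)=|\xi_k|^{s-2}t^2+b_kt^s$. Then $\mu_k$ lies between $1$ and $t$, and (2) gives

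$$A_k(\eta)\cdot\eta\approx t|A_k(\eta)|\approx P_k(t),\qquad|X_k(\eta)|^2\approx\mu_k^{s-4}t^2\approx P_k(t)/\mu_k^2. \tag{22}$$

In particular, $t^2\lesssim1+P_k(t)$, and $P_k(t)^\theta\lesssim1+|X_k(\eta)|^2$ for $\theta=2\min(1,\gamma)/s$.

*Step 1: an energy bound.* Let $B$ be a ball of radius $\varrho\ge4h_k$ with $2B\subset B_2$. Take a cutoff function $\chi$ between $B$ and $\frac32B$, and let $\bar y$ be the mean of $y_k$ on $2B$. With $\chi_T=\max_T\chi$, we have on each element
$$\big|\nabla I_h(\chi^s(y_k-\bar y))-\chi_T^s\nabla y_k\big|\lesssim\chi_T^{s-1}\varrho^{-1}\max_T|y_k-\bar y|.$$
Test the equation with this interpolant. Young's inequality and the Sobolev–Poincaré inequality, applied to each of the two powers in $P_k$, give

$$\operatorname{avg}_BP_k(|\nabla y_k|)\lesssim\operatorname{avg}_{2B}P_k(|y_k-\bar y|/\varrho)\lesssim\big(\operatorname{avg}_{2B}P_k(|\nabla y_k|)^\sigma\big)^{1/\sigma},\qquad\sigma=\frac d{d+1}.$$

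The inequality between the outer terms also holds for $\varrho<4h_k$, since every element meeting $B$ then occupies a fixed fraction of $2B$. A weak reverse Hölder inequality that holds on all such balls remains valid with $\sigma$ replaced by any positive exponent [13]. Taking the exponent $\theta$ and covering $B_{3/2}$, we obtain
$$\int_{B_{3/2}}P_k(|\nabla y_k|)\lesssim1.$$

*Step 2: strong convergence.* On $B_{3/2}$ use the norm $\|f\|_k=\|f\|_{L^2}+b_k^{1/s}\|f\|_{L^s}$. By Step 1 and (22),
$$\|y_k\|_k+\|\nabla y_k\|_k\lesssim1,\qquad\int_{B_{3/2}}|A_k(\nabla y_k)||f|\lesssim\|f\|_k.$$
Let $q=s$ if $O_\infty>0$, and $q=2$ otherwise. Along a subsequence, $y_k\rightharpoonup y$ in $W^{1,q}(B_{3/2})$. For smooth $\zeta$, Rellich's theorem gives $\limsup\|y_k-\zeta\|_k\lesssim\|y-\zeta\|_{L^q}$. When $O_\infty=0$, this uses that $b_k^{1/s}y_k$ is bounded in $W^{1,s}$ and tends to zero in $L^2$, hence in $L^s$.

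Let $\chi\in C_c^\infty(B_{3/2})$, with $\chi\ge0$ and $\chi=1$ on $B_1$. Test with $I_h(\chi(y_k-\zeta))$. Since $y_k$ is piecewise affine, the gradient of the interpolation error has norm $\|\cdot\|_k$ at most $C_\zeta h_k$. Also, $A_k(\nabla\zeta)$ converges uniformly. For $\zeta$ in the unit ball about $y$ in $W^{1,q}$, it follows that

$$\limsup_k\int\chi\,(A_k(\nabla y_k)-A_k(\nabla\zeta))\cdot\nabla(y_k-\zeta)\lesssim\|y-\zeta\|_{W^{1,q}}.$$

By (2), for large $k$ the integrand is at least $c\chi|\nabla(y_k-\zeta)|^q$, with $c>0$ independent of $\zeta$. Letting $\zeta\to y$ shows that $\nabla y_k\to\nabla y$ in $L^q(B_1)$. We may assume that the convergence also holds a.e.

*Step 3: the limit.* The fields $A_k(\nabla y_k)$ are bounded in $L^{s/(s-1)}(B_1)$, so they converge in $L^1(B_1)$. Testing with interpolants of smooth functions gives $\nabla\cdot A_\infty(\nabla y)=0$ in $B_1$.

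For $L\ge1$, (22) gives $|X_k|^2\lesssim P_k/L^2$ where $\mu_k\ge L$, and $|X_k|^2\le C_L(1+t^2)$ elsewhere. Hence the functions $|X_k(\nabla y_k)|^2$ are uniformly integrable on $B_1$, and
$$X_k(\nabla y_k)\to Z:=X_\infty(\nabla y)\quad\text{in }L^2(B_1).$$

If $O_\infty>0$, then $\xi\cdot x+O_\infty y$ is $s$-harmonic, and $Z\in\mathcal Q(B_1)$ by Lemma 4.2. If $O_\infty=0$, then $\Delta y+(s-2)\xi\cdot(\nabla^2y)\xi=0$ and $Z=(I+(\gamma-1)\xi\otimes\xi)\nabla y$, so $Z\in\mathcal Q(B_1)$ by Lemma 4.1. In both cases, $X(\xi_k)+O_kZ$ belongs to $\mathcal Q(B_1)$ and lies within $o(O_k)$ of $X(\nabla u_k)$ in $L^2(B_1)$. This is a contradiction. □

**Proof of Lemma 4.4.** Take $\Lambda\ge2$ from Lemma 4.3, for the tolerance $\frac\varepsilon2(8/9)^{d/2}$. If no $\tau$ works, there are counterexamples with $h=1$, $x=0$, $O(Y_k;B_{9r})=1$ and $E_k\to0$. The normalization is obtained by scaling $v_k$.

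It suffices to find, along a subsequence, functions $\tilde u_k$ that are discrete $s$-harmonic in $B_{8r}$, on meshes with the same $h$ and $\kappa$, such that
$$\|Y_k-X(\nabla\tilde u_k)\|_{L^2(B_{8r})}\to0.$$
Lemma 4.3 then gives a contradiction.

Let $\bar Y_k$ be the mean of $Y_k$ on $B_{9r}$. On all elements contained in this ball we have $|Y_k-\bar Y_k|\le C$, where $C$ may now depend on $\Lambda$.

*Case 1: $|\bar Y_k|\to\infty$.* On these elements, for large $k$,
$$|\nabla v_k|_T\le2E_k|(v_k)_T|/|\bar Y_k|.$$
So $v_k$ has no zero on them, and $B_{8r}\subset\Omega$. Integrating $\nabla\log|v_k|$ gives $|v_k(0)/(v_k)_T-1|\le CE_k/|\bar Y_k|$ for elements meeting $B_{8r}$. Hence $|Y_k-v_k(0)X(\nabla u_k)|\le CE_k$ on $B_{8r}$. By homogeneity, we may take
$$\tilde u_k=\operatorname{sign}(v_k(0))\,|v_k(0)|^{1/\gamma}u_k.$$

*Case 2: $\bar Y_k$ is bounded along a subsequence.* Pass to a further subsequence along which the meshes converge locally to a mesh with the same $h$ and $\kappa$. We may also assume that the values of $Y_k$ converge to values $Y_T$ on the limit elements contained in $B_{9r}$. Put $\zeta_T=X^{-1}(Y_T)$.

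Let $z$ be a vertex of a limit element meeting $B_{8r}$. Its patch lies in $B_{9r}$. Let $z_k\to z$ be the corresponding nodes, and put $\lambda_k=\operatorname{sign}(v_k(z_k))|v_k(z_k)|^{1/\gamma}$. On each element containing $z_k$,
$$|v_k(z_k)X(\nabla u_k)-Y_k|\le E_k.$$
Thus the values of $\lambda_k\nabla u_k$ on this patch converge to those of $\zeta$.

If $z_k$ is an interior node of $\Omega$, the field $\lambda_k\nabla u_k$ has continuous tangential components across the faces containing $z_k$, and it satisfies the discrete equation at $z_k$. If $z_k$ is not an interior node, then $\lambda_k=0$, and the zero field has the same two properties. Both properties pass to the limit.

It follows that $\zeta$ is curl-free in $B_{8r}$. Hence $\zeta=\nabla\tilde u$, where $\tilde u$ is discrete $s$-harmonic in $B_{8r}$ on the limit mesh. Since $Y_k\to X(\nabla\tilde u)$ in $L^2(B_{8r})$, we may take $\tilde u_k=\tilde u$. □
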